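# The most crowded regions of the spherical p-spin landscape.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We ask how many TAP solutions (stationary points of any index) of the pure spherical $p$-spin model, $p\ge3$, fit into one spherical cap when its centre may be chosen after seeing the disorder. We count the solutions below a given energy, which lies above the ground state and not above the threshold. We prove that their exponential rate is the constrained complexity of Cavagna, Giardina and Parisi, maximized over the overlaps inside the cap and over reference energies not below the ground state. The rate is zero if this maximum is negative. When it is positive, it is attained by caps centred at local minima. Just below the threshold the rate has a plateau as a function of the radius. At the threshold it vanishes as $(1-q)^3$, where $q$ is the overlap defining the cap, in contrast with the fifth power found for a threshold reference state. For local minima alone the formula is an upper bound, which we prove to be sharp in the normal regime.

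## 1. Introduction.

The pure spherical $p$-spin model has exponentially many TAP solutions at each energy between the ground state and the threshold [1,2,3], and two of them taken at random are almost orthogonal. Any geometrical structure is therefore carried by rare subfamilies. Cavagna, Giardina and Parisi [4] looked for it through the *constrained complexity* $\Sigma_c$, the annealed entropy of the solutions at overlap $q$ with a reference solution. They found more close neighbours than a random arrangement would give. They also found an anomalous regime in which $\Sigma_c$ grows with $q$, and took it as a hint of clustering.

The two-point function behind $\Sigma_c$ later appeared in Subag's second moment computation [3]. Ros, Biroli and Cammarota [5] showed by replicas that $\Sigma_c$ is also the quenched value around a typical minimum, and they determined the stability of the neighbours. Kent-Dobias [6] treated mixed models. The work closest to ours is that of Pacco, Rosso and Ros [7]. From a three-point complexity they found that, near a deep minimum, higher solutions are packed more tightly than elsewhere.

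In all these works the observer sits at a solution drawn at random from a prescribed class. This leaves a basic question about clustering open: *where are the solutions most crowded, and how crowded are they there?* The centre is now arbitrary. It need not be a solution, and it may be adapted to the couplings in any way. A union bound over centres costs an exponential factor, so $\Sigma_c$ gives no evident upper bound. In the binary perceptron, for example, the densest regions are missed by counting around typical solutions [8]. To our knowledge the question has not been considered for the stationary points of the $p$-spin model.

We prove that the function of [4] nevertheless contains the exact answer. Every large family of points contains many almost regular simplices. If the Hamiltonian is averaged over the planes joining the centre of a simplex to its vertices, the centre becomes exactly stationary. Hence every crowd of solutions is bounded as if a reference solution sat at its barycentre. This bound fails with probability smaller than any given exponential. That is strong enough to yield the matching lower bound as well, with no three-point computation.

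Several tools are borrowed. Using many almost orthogonal replicas to obtain estimates uniform in the centre is the idea of Subag's approach to the TAP free energy [9]. Lemma 4 is a variant of the pinning lemma [10]. Improving a small probability by concentration goes back to Frieze [11], and was used for spherical spin glasses in [12].

As in [4], we count all solutions, stable or not. The crowds we construct consist of minima in the normal regime, defined in Section 5. Outside it they may consist of saddles of index one, and for minima we then claim only the upper bound.

Section 2 states the result. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the normal regime, the threshold and the anomalous regime, and Section 6 lists open problems. Two auxiliary lemmas are proved in the Appendices.

## 2. The maximal constrained complexity.

Fix $p\ge3$ and put $n=p-1$, $s=\sqrt{pn}$ and $\gamma=(p-2)/(4n)$. On the unit sphere $S\subset\mathbb R^N$ let
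$$
h(\sigma)=N^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p},\tag{2.1}
$$
with independent standard Gaussian couplings. We call $h(\sigma)$ the *depth* of $\sigma$. The energy density of [4] corresponds to $-h/\sqrt2$.

A *solution* is a stationary point of $h$ on $S$. These points are the angular parts of the TAP solutions [13]. A *state* is a local maximum of $h$, that is, a local minimum of the energy. We write $\|h\|=\max_S|h|$, and "w.h.p." means with probability tending to one as $N\to\infty$.

The threshold depth is $u_{th}=2s/p$. For $u\ge u_{th}$ define $\theta\ge1$ by $pu=s(\theta+1/\theta)$, and set
$$
I(u)=\tfrac14(\theta^2-\theta^{-2})-\log\theta,\qquad \Sigma(u)=\tfrac12\log n-\gamma u^2-I(u).\tag{2.2}
$$
The function $I$ increases strictly from $0$. The function $\Sigma$ has a unique zero $u_0>u_{th}$.

We use two known facts on the number $\mathcal N(u)$ of solutions of depth at least $u$ ([2, Theorem 2.8] and [3, Theorem 1]):
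$$
\mathbb E\mathcal N(u)=e^{N\Sigma(u)+o(N)}\quad(u\ge u_{th}),\qquad 
\frac{\mathbb E[\mathcal N(u)^2]}{(\mathbb E\mathcal N(u))^2}\to1\quad(u_{th}<u<u_0).\tag{2.3}
$$
They imply that $\max h$ and $\|h\|$ tend to $u_0$ in probability. By Gaussian concentration, for each $B$ there is then an $L$ with $\mathbb P(\|h\|>L)\le e^{-BN}$ for large $N$.

The constrained complexity of [4], for solutions of depth $u$ at overlap $q$ with a solution of depth $v$, can be written as
$$
\Sigma_c(u,q|v)=\Sigma(u)-\tfrac12\log D+\tfrac14(u+v)^2g_++\tfrac14(u-v)^2g_-,\tag{2.4}
$$
$$
D=\frac{1-q^{2n}}{1-q^2},\qquad g_\pm=\frac{\pm q^p-q^{2n}}{1-q^{2n}\pm nq^{n-1}(1-q^2)}.
$$
It is a concave parabola in $v$, with vertex $v^*=u\,(g_--g_+)/(g_-+g_+)$. We define
$$
\hat v(u,q)=\min(u_0,v^*),\qquad \hat\Sigma(u,q)=\Sigma_c(u,q|\hat v),\qquad 
K(u,q)=\max\Big\{0,\sup_{q\le q'<1}\hat\Sigma(u,q')\Big\}.\tag{2.5}
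$$

A *$q$-cap* is a set $\{\sigma\in S:\sigma\cdot x\ge q\}$ with centre $x\in S$. A *$(u,q)$-crowd* is a set of solutions of depth at least $u$ that lie in one $q$-cap. Let $M_N(u,q)$ be the size of the largest crowd.

**Theorem.** *Let $p\ge3$, $u_{th}\le u<u_0$ and $0<q<1$, and write $K=K(u,q)$.*

*(a) $N^{-1}\log M_N(u,q)\to K$ in probability.*

*(b) If $K>0$ and $\eta>0$, then w.h.p. some $q$-cap centred at a state contains at least $e^{N(K-\eta)}$ solutions of depth at least $u$.*

*(c) If $K>0$ and $\eta>0$, there is $\eta'>0$ such that w.h.p. the following holds. Every $(u,q)$-crowd of size at least $e^{N(K-\eta')}$ has a subset of size at least $e^{N(K-\eta)}$ whose barycentre $b$ satisfies*
$$
\big||b|-q_1\big|+\big|h(b/|b|)-\hat v(u,q_1)\big|\le\eta
$$
*for some maximizer $q_1$ of $\hat\Sigma(u,\cdot)$ on $[q,1)$.*

*(d) If $\hat\Sigma(u,\cdot)<0$ on $[q,1)$, then for each $\delta>0$ there is a constant $C_0$ such that w.h.p. no $(u,q)$-crowd contains $C_0$ points at mutual distances at least $\delta$.*

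The proof uses a variational form of (2.4). For a form $P$ of degree $p$ on a Euclidean space, let $\|P\|_2$ be the Hilbert–Schmidt norm of its symmetric tensor. The restriction of $h$ to a fixed subspace has density proportional to $e^{-N\|P\|_2^2/2}$.

Take unit vectors $x,\sigma$ in the plane with $x\cdot\sigma=q=\cos\phi$. Consider the binary forms of degree $p$ that are stationary on the circle at $x$ and $\sigma$, with values $v$ and $u$. Let $P_*$ be the one of least norm, and let $P_*''$ be its second derivative along the circle at $\sigma$. Put
$$
\mathcal J(u,q,v)=\tfrac12\|P_*\|_2^2,\qquad V=1-nq^{2n-2}/D>0,\qquad Y=P_*''/V .
$$
With $\mu$ the semicircle law on $[-2s,2s]$, put also
$$
\omega(u)=\int\log(pu-t)\,\mu(dt),\qquad 
\Lambda(u)=\tfrac12-\tfrac12\log p+\omega(u)=\Sigma(u)+\tfrac12u^2.\tag{2.6}
$$
The function $\Lambda$ is concave on $[u_{th},\infty)$.

**Lemma 1.** *Let $u\ge u_{th}$ and $0<q<1$.*

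*(i) $\Sigma_c(u,q|v)=\Lambda(u)-\frac12\log D-(\mathcal J-\frac12v^2)$.*

*(ii) $0<g_+\le\gamma$ and $g_++g_-<0$. As $q$ goes from $0$ to $1$, $v^*/u$ decreases strictly from $\infty$ to $1$.*

*(iii) With $y=(n-D)/(n+D)$,*
$$
\Sigma^*(u,q):=\max_v\Sigma_c=\operatorname{artanh}y-(u/u_{th})^2y-I(u)\le\max\{\Sigma(u),-I(u)\}.\tag{2.7}
$$

*(iv) For fixed $w$, the function $\max_{v\le w}\Sigma_c$ is $C^1$ in $q$ and strictly decreasing in $u$.*

*(v) $\partial_v\Sigma_c\le\gamma v$ if $v\ge u$, and $\partial_u\Sigma_c\le-\gamma u-I'(u)$ if $u\ge v\ge0$.*

*(vi) We have*
$$
\partial_\phi\Sigma_c=s^{-2}\,V\cot\phi\;(Y+s\theta)(Y+s/\theta).\tag{2.8}
$$
*Moreover $Y\to-pu$ as $q\to0$, uniformly for bounded $u,v$, and $Y=-puD/(n+D)$ at $v=v^*$.*

The proof is in Appendix A. By (2.7), $\Sigma_c\le\operatorname{artanh}y$, which tends to $0$ as $q\to1$. Hence $K$ is continuous, and the supremum in (2.5) is attained when it is positive. Parts (iv) and (v) give, for $u_{th}\le u\le u_0\le w$,
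$$
\max_{u'\ge u,\ v\le w}\Sigma_c(u',q|v)\le\hat\Sigma(u,q)+\tfrac\gamma2(w^2-u_0^2).\tag{2.9}
$$

We also need three standard facts about a GOE matrix $G$ of size $N-O(1)$ and off-diagonal variance $s^2/N$.

- The probability that $\|G\|>2s+\epsilon$ is exponentially small [14].
- For 1-Lipschitz $f$, the mean of $N^{-1}\operatorname{tr}f(G)$ tends to $\int f\,d\mu$, and a deviation $t$ from the mean has probability at most $2e^{-cN^2t^2}$ [14].
- An interval of length $t$ contains on average at most $CNt$ eigenvalues [15].

Finally, extend $h$ to $\mathbb R^N$ by (2.1). By polarization, its derivatives on bounded sets have operator norm at most $C\|h\|$, with $C$ independent of $N$. The substitution $z=h(\sigma)^{-1/(p-2)}\sigma$ identifies the solutions of positive depth with the nonzero roots of
$$
F(z)=\nabla h(z)/p-z.\tag{2.10}
$$
If $\|h\|\le L$, this substitution is bi-Lipschitz on $\{h\ge u_{th}\}$. At a root, the Jacobian $F'$ equals $p-2$ in the radial direction. On the tangent space it equals $A/(ph(\sigma))$, where $A$ is the Hessian of $h$ on $S$. Solutions are almost surely nondegenerate, so by Bézout's theorem at most $n^N$ of them have positive depth.

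## 3. The barycentre of a crowd.

Let $\sigma^1,\dots,\sigma^m\in S$ be linearly independent. Their *type* is the pair $(Q,P)$, where $Q$ is their Gram matrix and $P$ is the restriction of $h$ to their span, written in the Gram–Schmidt basis. A type is *admissible* if each $\sigma^l$ is stationary for $P$ on the unit sphere of the span, with value $u_l\ge u_{th}$. For admissible types set
$$
\Psi(Q,P)=\frac12\log\frac{\det Q}{\det Q^{\circ n}}+\sum_{l=1}^m\Lambda(u_l)-\frac12\|P\|_2^2,\tag{3.1}
$$
where $Q^{\circ n}$ is the entrywise power.

**Lemma 2.** *Fix $m$, $L$ and a compact set $\mathcal T$ of admissible types. Let $T$ be the number of $m$-tuples of solutions with type in $\mathcal T$. Then*
$$
\mathbb E[T;\,\|h\|\le L]\le\exp\big(N\max_{\mathcal T}\Psi+o(N)\big).
$$

*Proof.* In the coordinates $z_l=z\cdot\sigma^l$, completed to a coordinate system, the monomials $z_l^nz_j$ are all distinct because $n\ge2$. So the values and gradients of $h$ at the $m$ points are jointly nondegenerate, and the Kac–Rice formula [16] applies.

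Expand $h$ in the variables orthogonal to the span. The terms of degrees $0$, $1$ and $2$ are independent. They determine respectively $P$, the transverse gradients, and the random part of the transverse blocks of the Hessians. The Kac–Rice integrand is thus a product of four factors, which we list up to powers of $N$.

1. The volume of the tuples with Gram matrix $Q$ is $(2\pi e/N)^{mN/2}(\det Q)^{N/2}$.
2. The transverse gradients are $N-m$ independent Gaussian vectors of covariance $pQ^{\circ n}/N$. Their density at zero is $(N/2\pi p)^{mN/2}(\det Q^{\circ n})^{-N/2}$.
3. The gradients inside the span restrict $P$ to a linear subspace. We integrate $e^{-N\|P\|_2^2/2}$ over the bounded part of it allowed by $\mathcal T$.
4. The last factor is the conditional mean of $\prod_l|\det A_l|$, restricted to $\|A_l\|\le CL$.

The transverse block of $A_l$ is $G_l-pu_l$, with $G_l$ a GOE matrix. Bound $\log|t|$ by $\frac12\log(t^2+\epsilon^2)$, and use interlacing and the concentration of linear statistics. Letting $\epsilon$ be small, we find that for each $\eta>0$ the product of determinants is at most $\exp N(\sum_l\omega(u_l)+\eta)$ outside an event of probability $e^{-cN^2}$. On that event it is at most $C^N$. Multiplying the four factors gives (3.1). ∎

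The next lemma explains why $\Sigma_c$ governs arbitrary centres.

**Lemma 3.** *Let $m\ge3$ and let $(Q,P)$ be admissible, with $|P|\le L$ on the unit sphere. Suppose that all off-diagonal entries of $Q$ equal $r\in[r_-,r_+]\subset(0,1)$. Write $\frac1m\sum_l\sigma^l=q'x$ with $q'>0$ and $|x|=1$, and let $\bar u=\frac1m\sum_l u_l$. Then*
$$
\Psi(Q,P)\le m\,\Sigma_c(\bar u,q'|P(x))+C\log m,\tag{3.2}
$$
*where $C$ depends only on $p$, $L$ and $r_\pm$.*

*Proof.* We have $q'^2=r+(1-r)/m$ and $\sigma^l=q'x+\rho e_l$ with $\rho=\sqrt{1-q'^2}$. The $e_l$ are unit vectors orthogonal to $x$. They sum to zero, and their mutual products are $-1/(m-1)$.

For $e\perp x$ expand
$$
P(ax+e)=\sum_{k=0}^p\binom pk^{1/2}a^{p-k}P_k(e),\qquad\text{so that}\qquad\|P\|_2^2=\sum_k\|P_k\|_2^2 .
$$
Put $c_k=\frac1m\sum_lP_k(e_l)$ and consider the averaged binary form
$$
\bar P(z_1,z_2)=\frac1m\sum_lP(z_1x+z_2e_l)=\sum_k\binom pk^{1/2}c_k\,z_1^{p-k}z_2^k .
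$$
Each term of the average is stationary on the circle at $(q',\rho)$. So $\bar P$ is stationary there, with value $\bar u$. Since $\sum_l e_l=0$ we have $c_1=0$. Hence $\bar P$ is also stationary at $(1,0)$, with value $v=P(x)$, whatever the gradient of $P$ at $x$. By the definition of $\mathcal J$,
$$
\sum_{k\ge2}c_k^2\ge2\mathcal J(\bar u,q',v)-v^2\ge0 .
$$

For $k\ge2$ we have $\|\sum_le_l^{\otimes k}\|_2^2\le m+m/(m-1)\le m+2$. Cauchy–Schwarz gives $\|P_k\|_2^2\ge m^2c_k^2/(m+2)\ge(m-2)c_k^2$. Therefore
$$
\tfrac12\|P\|_2^2\ge(m-2)\big(\mathcal J-\tfrac12v^2\big).
$$
By concavity, $\sum_l\Lambda(u_l)\le m\Lambda(\bar u)$. Finally,
$$
\frac{\det Q}{\det Q^{\circ n}}=\Big(\frac{1-r}{1-r^n}\Big)^{m-1}\frac{1+(m-1)r}{1+(m-1)r^n}\le m\,D(\sqrt r)^{-(m-1)} .
$$
All parameters stay in a compact set, and $q'-\sqrt r=O(1/m)$. So Lemma 1(i) gives (3.2). ∎

**Lemma 4.** *Let $\mathcal A\subset S$ be finite and nonempty, and let $\lambda>0$. There is $\mathcal A'\subset\mathcal A$, with $|\mathcal A'|\ge e^{-1/\lambda}|\mathcal A|$ and barycentre $b$, such that independent uniform points $\sigma,\sigma'$ of $\mathcal A'$ satisfy*
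$$
\mathbb E\big|\sigma\cdot\sigma'-|b|^2\big|\le2\sqrt\lambda .
$$

*Proof.* Choose a nonempty $\mathcal A'$ that maximizes $|b|^2+\lambda\log|\mathcal A'|$. Comparison with $\mathcal A$ gives the bound on its size.

For $|e|\le1$, split $\mathcal A'$ according to whether $(\sigma-b)\cdot e$ is positive. If one part is empty, this function vanishes identically. Otherwise let the parts have proportions $f_\pm$ and barycentres $b_\pm$. Maximality gives $|b_\pm|^2\le|b|^2-\lambda\log f_\pm$, and averaging gives $\sum_\pm f_\pm|b_\pm-b|^2\le\lambda\log2$. Hence
$$
\mathbb E|(\sigma-b)\cdot e|=\sum_\pm f_\pm|(b_\pm-b)\cdot e|\le\sqrt\lambda .
$$
Apply this to both terms of $\sigma\cdot\sigma'-|b|^2=(\sigma-b)\cdot\sigma'+(\sigma'-b)\cdot b$. ∎

**Proposition 5.** *Fix $L>u\ge u_{th}$, $B>0$ and $q,\delta,\eta\in(0,1)$. There is $C_0$ such that, for large $N$, the following holds outside an event of probability $e^{-BN}$. If $\|h\|\le L$, every $\delta$-separated $(u,q)$-crowd $\mathcal A$ with $|\mathcal A|\ge C_0$ has a subset of size at least $|\mathcal A|/C_0$ whose barycentre $b$ satisfies $q\le|b|\le1-\delta^2/8$ and*
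$$
\frac1N\log|\mathcal A|\le\max_{u\le u'\le L}\Sigma_c\big(u',|b|\,\big|\,h(b/|b|)\big)+\eta.\tag{3.3}
$$

*Proof.* The function $f(q',v)=\max_{u\le u'\le L}\Sigma_c(u',q'|v)$ is bounded and Lipschitz on $[q/2,1-\delta^2/16]\times[-L,L]$. We choose $m$ large, then $\zeta$ small, then $\lambda$ small.

Let $\mathcal T_\zeta$ be the set of admissible types with the following properties: $|P|\le L$ on the unit sphere, all $u_l\ge u$, and all off-diagonal entries of $Q$ lie within $\zeta$ of a common $r\in[q^2,1-\delta^2/4]$. For a type with barycentre $\bar\sigma$ put $\bar f=f(|\bar\sigma|,P(\bar\sigma/|\bar\sigma|))$.

On $\mathcal T_0$, Lemma 3 gives $\Psi\le m\bar f+C\log m$. For fixed $m$ the compact sets $\mathcal T_\zeta$ decrease to $\mathcal T_0$. So the same inequality, with $C$ increased by $1$, holds on $\mathcal T_\zeta$ for small $\zeta$.

Let $T(t)$ count the $m$-tuples of solutions with type in $\mathcal T_\zeta$ and $\bar f\le t$. Let $t$ run over a finite grid of step $\eta/4$ covering the range of $f$. Take $m$ so large that $m\eta/4>B+1+C\log m$. By Lemma 2 and Markov's inequality, outside an event of probability $e^{-BN}$, the bound $\|h\|\le L$ implies
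$$
T(t)\le e^{Nm(t+\eta/4)}\quad\text{for all $t$ in the grid.}\tag{3.4}
$$

Set $C_0=2e^{1/\lambda}$ and apply Lemma 4 to $\mathcal A$. The set $\mathcal A'$ lies in a $q$-cap, so $|b|\ge q$. It has at least two points, so $1-|b|^2=\frac12\mathbb E|\sigma-\sigma'|^2\ge\delta^2/4$.

Draw $m$ independent uniform points from $\mathcal A'$. If $m^2\sqrt\lambda\le\zeta/4$, their type belongs to $\mathcal T_\zeta$ with probability at least $3/4$. Since $\mathbb E|\bar\sigma-b|^2\le1/m$, we also have $|\bar\sigma-b|\le2/\sqrt m$ with probability at least $3/4$. For large $m$ this gives $\bar f\le f(|b|,h(b/|b|))+\eta/4$.

Thus $T(t)\ge\frac12|\mathcal A'|^m$ for some grid value $t\le f(|b|,h(b/|b|))+\eta/2$. Together with (3.4), this proves (3.3). ∎

The separation hypothesis is removed by the following lemma, proved in Appendix B.

**Lemma 6.** *There is $C=C(p)$ such that, for each small fixed $\delta>0$, w.h.p. every ball of radius $\delta$ contains at most $e^{C\delta N}$ solutions of depth at least $u_{th}$.*

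*Proof of the upper bound in (a), and of (c) and (d).* Let $\epsilon>0$ be small. We work on the event $\|h\|\le u_0+\epsilon$ and use Proposition 5 with $L=u_0+1$ and error $\epsilon$. By (2.9), the right side of (3.3) is at most $\hat\Sigma(u,|b|)+C\epsilon$.

Under the hypothesis of (d), this is negative for small $\epsilon$, uniformly in $|b|\in[q,1-\delta^2/8]$. The left side of (3.3) is nonnegative, so no such $\mathcal A$ exists. This proves (d).

By Lemma 6, a maximal $\delta$-separated subset of any crowd keeps at least a fraction $e^{-C\delta N}$ of it. Hence $N^{-1}\log M_N\le K+C(\epsilon+\delta)$, which is the upper bound in (a).

For a crowd of size at least $e^{N(K-\eta')}$, the same argument gives a subset of size at least $e^{N(K-\eta'-C\delta)}/C_0$ and a depth $u'\ge u$ with
$$
\Sigma_c\big(u',|b|\,\big|\,h(b/|b|)\big)\ge K-\eta'-C\delta-\epsilon .
$$
Since $K>0$, (2.7) keeps $|b|$ away from $1$. Let $\eta',\delta,\epsilon\to0$. By compactness, the three arguments approach the set of maximizers of $\Sigma_c$ on $\{u'\ge u,\ q'\ge q,\ v\le u_0\}$. By Lemma 1(iv) and strict concavity in $v$, these maximizers are the triples $(u,q_1,\hat v(u,q_1))$. This proves (c). ∎

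## 4. The existence of maximal crowds.

If $K=0$, the lower bound in (a) only requires one solution of depth at least $u$, and this exists w.h.p. It remains to prove (b). We show that the annealed count of neighbours cannot be dominated by exponentially rare disorder. By Proposition 5, a larger crowd would need a point deeper than $u_0$, and creating such a point costs more than it gains.

**Step 1. Choice of the parameters.** Take $u_2\in(u,u_0)$ close to $u$ and a level $\ell$ with
$$
\max(0,K-\eta/2)<\ell<K(u_2,q).
$$
By Sard's theorem we may take $\ell$ to be a regular value of the $C^1$ function $\hat\Sigma(u_2,\cdot)$. Let $q_2$ be the largest point at which this function equals $\ell$, and put $v_2=\hat v(u_2,q_2)\in(u_2,u_0]$. Then $q<q_2<1$ and
$$
\Sigma_c(u_2,q_2|v_2)=\ell=\sup_{q'\ge q_2}\hat\Sigma(u_2,q').\tag{4.1}
$$
At these parameters $\partial_q\Sigma_c=\partial_q\hat\Sigma\ne0$. Hence $Y\ne-s/\theta$ by (2.8).

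**Step 2. The annealed count.** Condition on $x$ and $\sigma$ being solutions, with depths near $v_2$ and $u_2$ and overlap near $q_2$. Separate the tangent direction at $\sigma$ that lies in their plane. By the decomposition used in Lemma 2, the Hessian at $\sigma$ is
$$
A=\begin{pmatrix}G-p\,h(\sigma)&W\\ W^{T}&a\end{pmatrix}
$$
with independent blocks (see also [3, Lemma 13]). Here $G$ is a GOE matrix, and $a$ has mean $P_*''$ and variance $O(1/N)$.

The entries of $W$ are independent centred Gaussians of variance $s^2V/N$. Indeed, each transverse derivative of $h$ is a binary form with covariance $\frac pN(z\cdot z')^n$, conditioned to vanish at $x$ and $\sigma$. At overlap $q$, its derivative along the circle at $\sigma$ has variance
$$
\frac pN\Big(n-\frac{n^2q^{2n-2}(1-q^2)}{1-q^{2n}}\Big)=\frac{s^2V}N .
$$

The upper left block of $A$ is w.h.p. negative definite with a gap. The Schur complement satisfies
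$$
a+W^T(p\,h(\sigma)-G)^{-1}W\longrightarrow V\,(Y+s/\theta)\ne0\tag{4.2}
$$
in probability. So there is $\kappa>0$ such that w.h.p. $\|A^{-1}\|\le1/\kappa$, uniformly near our parameters. We call a solution with this property *gapped*. We also take $\kappa<(pv_2-2s)/2$. The index of $\sigma$, counted for the energy, is w.h.p. zero if $Y<-s/\theta$ and one if $Y>-s/\theta$.

The Hessian at $x$ has the same block form. Given all its other ingredients, its Schur complement is an affine function of $|W|^2$ with slope bounded below. The density of $|W|^2$ is $O(\sqrt N)$, so this complement exceeds $1/N$ in modulus w.h.p. Thus w.h.p. both determinants have modulus at least $e^{N\omega-o(N)}$, with $\omega$ taken at the respective depths.

Choose $\xi>0$ small, and then $\epsilon>0$ much smaller. Below, $C$ and $c$ do not depend on $\xi$ or $\epsilon$. Let $\mathcal X$ be the set of solutions with depth in $[v_2-\epsilon,v_2]$. For $x\in\mathcal X$, let $Z_x$ count the gapped solutions of the index just found, with depth in $[u_2,u_2+\epsilon]$ and overlap with $x$ in $[q_2,q_2+\epsilon]$.

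The Kac–Rice formula for $m=2$, with the factors listed in Lemma 2 and the lower bound on the determinants, gives the first estimate below. The second follows from (2.3).
$$
\mathbb E\sum_{x\in\mathcal X}Z_x\ge e^{N(\Sigma(v_2)+\ell)-o(N)},\qquad 
\mathbb E|\mathcal X|^j\le e^{jN(\Sigma(v_2)+C\epsilon)}\quad(j=1,2).\tag{4.3}
$$

**Step 3. Points deeper than $u_0$ do not contribute.** Fix $L$ with $\mathbb P(\|h\|>L)\le n^{-2N}$. On $\{\|h\|\le L\}$, Taylor's formula for (2.10) shows that gapped solutions of depth at least $u_2$ are $\delta$-separated, with $\delta=\delta(\kappa,L)$.

Let $\mathcal G$ be the event that $\|h\|\le L$ and that Proposition 5 holds for $(u_2,q_2,\delta)$, with error $\epsilon$ and $B=2\log n$. Since $\sum_xZ_x\le n^{2N}$, the complement of $\mathcal G$ contributes at most $2$ to the first mean in (4.3). This is negligible, because $\Sigma(v_2)+\ell>0$.

Put $U=\max(u_0,\max h)$. On $\mathcal G$, (2.9) and (4.1) give, for every $x$,
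$$
Z_x\le\exp N\big(\ell+\tfrac\gamma2(U^2-u_0^2)+\epsilon\big).\tag{4.4}
$$

Suppose that $\mathcal G$ holds and $U\in[w,w+\epsilon]$, with $u_0+\xi\le w\le L$. Then each $x\in\mathcal X$ forms a pair of solutions with a global maximizer of $h$. This maximizer is deeper than both $x$ and $-x$ by at least $\xi$. Since $h$ is Lipschitz, the overlap $r$ of the pair stays away from $\pm1$.

By Lemmas 2 and 1(i), pairs of depths $v,w'>0$ and overlap $r$ have annealed exponent at most $\Sigma(v)+\Sigma_c(w',|r|\,|\,v)$. For $r<0$ this follows on replacing $x$ by $-x$, because $g_+\ge g_-$. For $0\le v\le u_0$, (2.7) gives $\Sigma_c(u_0,|r|\,|\,v)\le0$. Integrating the second inequality of Lemma 1(v) from $u_0$ to $w'$, we obtain
$$
\mathbb E\big[|\mathcal X|;\ \mathcal G,\ U\in[w,w+\epsilon]\big]\le
\exp N\big(\Sigma(v_2)-\tfrac\gamma2(w^2-u_0^2)-I(w)+I(u_0)+C\epsilon\big).\tag{4.5}
$$

The terms in $\gamma$ cancel between (4.4) and (4.5), up to $C\epsilon$. Summing over finitely many $w$,
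$$
\mathbb E\Big[\sum_xZ_x;\ \mathcal G,\ U\ge u_0+\xi\Big]\le\exp N\big(\Sigma(v_2)+\ell-I(u_0+\xi)+I(u_0)+C\epsilon\big).
$$
For $\epsilon$ small this is negligible in (4.3).

**Step 4. A large crowd is not too improbable.** Call $x\in\mathcal X$ *rich* if $Z_x\ge e^{N(\ell-\xi)}$. By (4.3), the other $x$ contribute a negligible part of $\mathbb E\sum_xZ_x$. On $\mathcal G\cap\{U<u_0+\xi\}$ we have $Z_x\le e^{N(\ell+C\xi)}$. So the mean number of rich points on $\mathcal G$ is at least $e^{N(\Sigma(v_2)-C\xi)}$.

Next we discard the $x\in\mathcal X$ whose Hessian has an eigenvalue above $-\kappa$. Repeat the proof of Lemma 2 with $m=1$, keeping the exponentially small probability that $\|G\|>p(v_2-\epsilon)-\kappa$. The mean number of discarded points on $\mathcal G$ is then at most $e^{N(\Sigma(v_2)+C\epsilon-c)}$. This is negligible for small $\xi$.

Let $\mathcal E$ be the event that $\|h\|\le L$ and that some rich $x$ has Hessian at most $-\kappa$. Cauchy–Schwarz and the bound on $\mathbb E|\mathcal X|^2$ give
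$$
\mathbb P(\mathcal E)\ge e^{-C\xi N}.\tag{4.6}
$$

**Step 5. Concentration.** By (4.6) and the Gaussian isoperimetric inequality, w.h.p. the couplings $J$ are within Euclidean distance $C\sqrt{\xi N}$ of some $\tilde J\in\mathcal E$. Then $\|h-\tilde h\|\le C\sqrt\xi$, and the corresponding maps (2.10) are $C\sqrt\xi$-close in $C^1$ on bounded sets.

The constants $\kappa$ and $L$ were fixed before $\xi$. For small $\xi$, the contraction principle therefore moves each gapped solution of $\tilde h$ of depth at least $u_2$ to a solution of $h$. The new solution has the same index and lies at distance at most $C\sqrt\xi$. The images are distinct, because the original points are $\delta$-separated.

Apply this to a rich point as in $\mathcal E$ and to its neighbours. We obtain a state of $h$ and at least $e^{N(\ell-\xi)}$ solutions. Their depths are at least $u_2-C\sqrt\xi>u$, and their overlaps with the state are at least $q_2-C\sqrt\xi>q$. Taking $\xi<\eta/2$ proves (b), and completes the proof of the Theorem. ∎

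## 5. The three regimes.

By Lemma 1(ii) there is a unique $q_*(u)\in(0,1)$ at which $v^*=u_0$. For $q\le q_*$ the best reference depth is that of the ground state. For $q>q_*$ it is $v^*$, which lies strictly between $u$ and $u_0$, and $\hat\Sigma$ is given by (2.7). For $p=3$, for example,
$$
v^*=u\Big(1+\frac{(1-q)^3}{q(3+q^2)}\Big).
$$

The two roots $-s\theta\le-s/\theta$ in (2.8) have midpoint $-pu/2$. By (4.2), the larger root is also the point at which the neighbours turn from minima into saddles, a coincidence noticed in [5].

**The normal regime.** We call $(u,q)$ *normal* if $\partial_q\hat\Sigma(u,\cdot)<0$ on $(0,q]$ and $q$ is the only maximizer of $\hat\Sigma(u,\cdot)$ on $[q,1)$.

**Corollary 7.** *If $(u,q)$ is normal, parts (a) and (b) remain true when only states are counted. For $u<u_0$ close enough to $u_0$, they hold for states at every $q\in(0,1)$.*

*Proof.* If $K=0$, the ground state gives the lower bound. Let $K>0$. Evaluate $Y$ at $v=\hat v$. For small overlaps it is close to $-pu<-s\theta$. By (2.8) and normality it stays below $-s\theta$ up to $q$.

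In Step 1, let $u_2\to u$ and $\ell\to K$. Then $q_2\to q$, since the maximizer is unique. So $Y<-s/\theta$ at $(u_2,q_2)$, and the solutions constructed in Section 4 are states.

For the last statement, there is $q'>0$ such that $Y<-s\theta$ on $(0,q']$ for all $u\in[u_{th},u_0]$. The function (2.7) is convex in $y$, so $\Sigma^*(u_0,\cdot)$ is bounded above by a negative constant on $[q',1)$. The same is true of $\Sigma^*(u,\cdot)$ for $u$ near $u_0$. Then every $q$ with $K>0$ is normal. ∎

**The threshold.**

**Corollary 8.** *For all $q\in(0,1)$ we have $K(u_{th},q)=\hat\Sigma(u_{th},q)>0$. For $q\ge q_*(u_{th})$,*
$$
K(u_{th},q)=\operatorname{artanh}y-y,\qquad\text{so that}\qquad K(u_{th},q)\sim\frac{(p-2)^3}{24}(1-q)^3\quad(q\to1).\tag{5.1}
$$

*Proof.* At $\theta=1$ the right side of (2.8) is nonnegative, so $\hat\Sigma$ is nonincreasing in $q$. For $q\ge q_*$ it equals $\operatorname{artanh}y-y>0$. Finally $y\sim(p-2)(1-q)/2$. ∎

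For a threshold reference state, [4] found that $\Sigma_c$ vanishes as $(1-q)^5$. The best small caps thus have a rate larger by a factor of order $(1-q)^{-2}$.

The crowds that we construct for $q_2>q_*$ consist of saddles. Indeed, $\Sigma^*$ is convex in $y$ and nonpositive at $y=0$, so $\partial_q\Sigma^*<0$ wherever $\Sigma^*>0$. Also $Y>-pu/2$ at $v=v^*$. Together with (2.8), these two facts force $Y>-s/\theta$.

**The anomalous regime.**

**Corollary 9.** *For each $p\ge3$ and each $u>u_{th}$ close enough to $u_{th}$, there is an open interval on which $K(u,\cdot)$ is constant and positive. For $q$ in this interval, every maximizer $q_1$ satisfies $q_1>q$ and $\hat v(u,q_1)=u_0$.*

*Proof.* By Corollary 8 and continuity, $\hat\Sigma(u,\cdot)>0$ on $(0,q_*(u)]$. By Lemma 1(vi), $Y$ starts from $-pu$ and exceeds $-pu/2$ at $q_*$. Since $\theta>1$, it lies strictly between the two roots on some open interval. There $\hat\Sigma$ increases strictly with $q$. Hence $K$ is constant on this interval, and $q_1>q$.

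At $q_1$ the function $\hat\Sigma$ is positive and stationary. As just noted, this is impossible for $q_1\ge q_*$. ∎

On the plateau, a cap can be shrunk without changing the exponential rate of the largest crowd. Part (c) says more: every nearly maximal crowd has a subfamily of almost the same rate whose barycentre has norm close to $q_1>q$ and points to a configuration of almost ground state energy. In this sense the anomalous regime of [4] does signal clusters of solutions.

## 6. Conclusions and open questions.

The constrained complexity was defined as an annealed count around a reference solution. We have shown that, once optimized, it gives the quenched size of the largest crowd around any point of the sphere. The optimal centres have the depth of the ground state or the explicit depth $v^*$.

The main question left open is the rate for states alone outside the normal regime. We expect it to involve the large deviations of the isolated Hessian eigenvalue studied in [17]. A second question is the extension to mixed models, where the cancellation between (4.4) and (4.5) has no evident analogue. A third is the number of $q$-caps needed to cover the solutions of depth at least $u$. For $u_{th}<u<u_0$ the Theorem gives the lower bound $e^{N(\Sigma-K)-o(N)}$, and we do not know the true rate.

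## Appendix A: Proof of Lemma 1.

Put $\rho=\sin\phi$.

*(i).* Consider four linear functionals of $P$: the values at $x$ and $\sigma$, and the derivatives along the circle at these points, each taken towards the other point and divided by $\sqrt p$. Their Gram matrix has identity diagonal blocks and off-diagonal block
$$
R=\begin{pmatrix}q^p&\sqrt p\,q^n\rho\\ \sqrt p\,q^n\rho&nq^{n-1}\rho^2-q^p\end{pmatrix}.
$$
We have $\det R=-q^{2n}$ and $\operatorname{tr}R=nq^{n-1}\rho^2$, so $[(1\pm R)^{-1}]_{11}=1-g_\pm$. Passing to sums and differences,
$$
\mathcal J=\tfrac14(u+v)^2(1-g_+)+\tfrac14(u-v)^2(1-g_-).
$$
This gives (i).

*(ii).* With $q=e^{-t}$,
$$
g_\pm=\frac{\pm q-q^n}{2(\sinh nt\pm n\sinh t)} .
$$
Since $q-q^n\le(n-1)t$, we get $g_+\le(n-1)/(4n)=\gamma$. The ratio
$$
\chi=-\frac{g_+}{g_-}=\tanh\frac{(n-1)t}2\cdot\frac{\sinh nt-n\sinh t}{\sinh nt+n\sinh t}
$$
increases strictly from $0$ to $1$ with $t$. Since $v^*/u=(1+\chi)/(1-\chi)$, (ii) follows.

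*(iii).* Use coordinates with $x=(1,0)$ and $\sigma=(q,\rho)$. Put $X=qz_1+\rho z_2$ and $T=-\rho z_1+qz_2$. The constraints at $x$ say that $P=vz_1^p+\tilde P$ with $\tilde P$ divisible by $z_2^2$. Then $\|P\|_2^2-v^2=\|\tilde P\|_2^2$.

When $v$ is free, the constraint $\partial_1P(\sigma)=puq$ only determines $v$. The remaining constraint is $\partial_2\tilde P(\sigma)=pu\rho$. On multiples of $z_2^2$, this functional is represented by $\Xi=p(X^n-q^nz_1^n)z_2$, and
$$
\|\Xi\|_2^2=\partial_2\Xi(\sigma)=p\rho^2(n+D).
$$
Therefore, at $v=v^*$,
$$
P_*=v^*z_1^p+\frac{u}{\rho(n+D)}\,\Xi,\qquad \mathcal J-\tfrac12v^2=\frac{pu^2}{2(n+D)}.\tag{A.1}
$$
Substitution in (i) gives the formula in (2.7). It is convex in $y\in[0,(p-2)/p]$, with end values $-I(u)$ and $\Sigma(u)$. This gives the inequality.

*(iv).* We have
$$
\max_{v\le w}\Sigma_c=\Sigma^*-\tfrac14|g_++g_-|\,(v^*-w)_+^2 .
$$
This is $C^1$ in $q$. As $u$ grows, $\Sigma^*$ decreases strictly and $v^*$ increases.

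*(v).* Differentiate (2.4) and use $g_-<0<g_+\le\gamma$.

*(vi).* The minimizer is a combination of the forms that represent the four constraints:
$$
P_*=X^n(\alpha X+\beta T)+z_1^n\cdot(\text{a linear form}).
$$
The functional $\partial_TP(\sigma)$ is represented by $pX^nT$, so its Lagrange multiplier is $\beta/p$. Move $\sigma$ along the circle. The envelope theorem gives $\partial_\phi\mathcal J=-\beta P_*''/p$. Also $\partial_\phi(-\frac12\log D)=V\cot\phi$. Hence
$$
\partial_\phi\Sigma_c=V\cot\phi+\beta P_*''/p.\tag{A.2}
$$

Next, $\partial_2P_*=\alpha'X^n+n\beta\rho X^{n-1}T+cz_1^n$ for some constants $\alpha'$ and $c$. This form vanishes at $x$ and equals $pu\rho$ at $\sigma$. Its $T$-derivative at $\sigma$ is $q(P_*''+pu)$. In formulas,
$$
\alpha'q^n-n\beta\rho^2q^{n-1}+c=0,\qquad \alpha'+cq^n=pu\rho,\qquad n\rho(\beta-cq^{n-1})=q(P_*''+pu).
$$
Eliminating $\alpha'$ and $c$ gives $Y=n\beta\tan\phi-pu$. So (A.2) equals $V\cot\phi\,[1+Y(Y+pu)/s^2]$, which factorizes as (2.8).

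At $v=v^*$, (A.1) gives $\beta=puq/(\rho(n+D))$, and hence $Y=-puD/(n+D)$. As $q\to0$ we have $R\to0$, $V\to1$ and $P_*\to vz_1^p+uz_2^p$. Hence $Y\to-pu$. ∎

## Appendix B: Solutions at very small distance.

We prove Lemma 6 on the event $\|h\|\le u_0+1$. It is enough to prove it for the roots of (2.10) that correspond to depths at least $u_{th}$, and we call these simply roots. Let $\nu(t)$ be the largest number of roots in a ball of radius $t$ centred at a root. We use the scales $t=\delta,\delta/2,\delta/4,\dots$, and stop at the first one, $t_0$, below $(\log N)^{-2}$. Let $C_1$ be a large constant depending only on $p$.

**Two properties of all roots.** W.h.p. every root $z$ satisfies the following, for a suitable constant $C_2$.

1. $\|F'(z)^{-1}\|\le e^{C_2N}$.
2. At each scale $t$, $F'(z)$ has at most $CtN$ eigenvalues in $[-C_1t,C_1t]$.

Indeed, by the Kac–Rice formula, the mean number of roots that violate a property is at most $C^N$ times the largest conditional mean of $|\det A|$ on the violation. Here the conditioning is on the depth and the gradient, and we may restrict to $\|A\|\le C$.

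If property 1 fails, then $|\det A|\le C^Ne^{-C_2N}$, which suffices for large $C_2$. For property 2, apply the GOE facts of Section 2 to a 1-Lipschitz bump of height and width of order $t$. The probability of failure at scale $t$ is at most $2e^{-cN^2t^4}$. This is smaller than any exponential in $N$, uniformly over the $O(\log\log N)$ scales.

**Halving the scale.** Let $z_0$ be a root. Let $\Pi$ be the spectral projection of $F'(z_0)$ on $[-C_1t,C_1t]$, of rank $k\le CtN$. For roots $z,z'$ within distance $t$ of $z_0$, Taylor's formula gives
$$
C_1t\,|\Pi^\perp(z-z')|\le|F'(z_0)(z-z')|\le Ct\,|z-z'|,
$$
where $C$ does not depend on $C_1$. For large $C_1$ this yields $|\Pi(z-z')|\ge\frac12|z-z'|$. By a volume bound in dimension $k$, a $t/2$-separated set of these roots has at most $9^k$ points. Thus $\nu(t)\le e^{CtN}\nu(t/2)$, and
$$
\nu(\delta)\le e^{C\delta N}\nu(t_0).\tag{B.1}
$$

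**The last scale.** Here we combine Taylor approximation with Bézout's theorem, in the manner of Yomdin [18]. Take $t=t_0$. Let $a$ and $e$ be complex vectors of norm at most $4t$ in the ranges of $\Pi$ and $\Pi^\perp$. Let $H$ be the restriction of $F'(z_0)$ to the range of $\Pi^\perp$. For large $C_1$ the map
$$
e\mapsto e-H^{-1}\Pi^\perp F(z_0+a+e)
$$
has derivative of norm at most $1/2$, and it sends $0$ to a vector of norm at most $t$. It therefore has a unique fixed point $e(a)$, which is holomorphic in $a$.

The map $f(a)=\Pi F(z_0+a+e(a))$ is holomorphic and bounded by a constant on the ball $|a|<4t$ of $\mathbb C^k$. The roots within distance $t$ of $z_0$ give distinct zeros of $f$ with $|a|\le t$. At such a zero, $f'^{-1}$ is a diagonal block of $F'^{-1}$, so its norm is at most $e^{C_2N}$. Cauchy's estimates give $\|f''\|\le Ct^{-2}$ on $|a|\le2t$. Hence these zeros are $e^{-2C_2N}$-separated.

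Let $\tilde f$ be the Taylor polynomial of $f$ of degree $N^2$. On $|a|\le 3t/2$ it differs from $f$ by at most $Ct^{-1}2^{-N^2}$ in $C^1$. By the contraction principle, each of our zeros lies within $e^{-3C_2N}$ of a nondegenerate zero of $\tilde f$. These new zeros are distinct. Bézout's theorem now gives
$$
\nu(t_0)\le (N^2)^{Ct_0N}\le e^{CN/\log N}.
$$
Together with (B.1), this proves Lemma 6. ∎
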